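\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\def\qed{\rule{.08in}{.08in}}

\title{\LARGE \bf A Short Proof for Heterogeneous Distributed Subgradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lin and Liu that agents who switch freely between subgradient-push and push-subgradient attain the $O(1/\sqrt{T})$ rate over time-varying directed graphs. Summing one inequality over a sliding time window replaces the convergence theory of stochastic matrix products, and yields the finite-time bounds with smaller constants.
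\end{abstract}

\section{Introduction}

Distributed subgradient methods have been studied intensively since the work of Nedi\'c and Ozdaglar \cite{nedic2009}; see \cite{survey} for a survey. They address the following problem.

A network has $n\ge2$ agents, indexed by $\V=\{1,\ldots,n\}$.\footnote{For $n=1$ the finite-time bounds of \cite{linliu} are undefined. Our proof of Theorem~\ref{thm:main} still applies, since Lemma~\ref{lem:window} is then trivial.} Communication at time $t\in\{0,1,\ldots\}$ is described by a directed graph $\mathbb{G}(t)$ on $\V$, in which an arc $(j,i)$ means that agent $j$ can send to agent $i$. Every vertex has a self-arc. Agent $i$ holds a convex function $f_i:\R^d\to\R$, and the common objective is to minimize
$$f(z)=\frac1n\sum_{i=1}^n f_i(z).$$
We assume that $f$ has a minimizer and let $z^*$ be any one.

On unbalanced directed graphs the standard tool is push-sum \cite{kempe}, on which Nedi\'c and Olshevsky built subgradient-push \cite{nedic2015}. Lin and Liu proved an $O(1/\sqrt T)$ rate for that algorithm \cite{pushcdc}. They then showed in \cite{linliu} that the rate persists when each agent chooses, at each time, whether to take its subgradient step before or after communicating; see also \cite{tool}.

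The proofs in \cite{linliu,tool} import from \cite{nedic2015} the geometric convergence of products of the weight matrices to the set of rank-one matrices. They expand the numerator and denominator of each agent's estimate around those matrices, bound the resulting fractions by a convolution of the stepsizes with a geometric sequence, and then estimate the convolution for each stepsize rule. Other treatments of the algorithms without switching \cite{survey,choi} also start from geometric mixing.

The aim of this paper is to remove these steps. The optimization error depends on the agents' disagreement only through its stepsize-weighted sum $R$. Comparing each time with the time one window earlier gives an inequality of the form $R\le(1-\delta)R+C$, which can be solved for $R$. The argument uses no limit of matrix products, absolute probability sequence, or geometric series, and it covers all non-increasing stepsizes at once.

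The individual devices are known. Lemma~\ref{lem:positive} below is the classical reachability argument (see Lemma~2 in \cite{survey}), and Lemma~\ref{lem:descent} is the usual subgradient estimate for the network average \cite{nedic2009,nedic2015,linliu}; both are proved here. Subtracting a common lower bound from the entries of a stochastic matrix goes back to Markov and Doeblin \cite{seneta}. Recursions over a window appear in the analyses of Push-DIGing \cite{diging} and of decentralized stochastic gradient descent \cite{koloskova}. Our contribution is Lemma~\ref{lem:window}, which combines the last two ideas to bound $R$ directly, and tightly enough to recover the constants of \cite{linliu}.

\section{Subgradient-Push and Push-Subgradient}

Write $\|\cdot\|$ for the Euclidean norm. Recall that $g$ is a subgradient of a convex function $h$ at $x$ when
\begin{equation}\label{eq:sub}
h(u)\ge h(x)+g^\top(u-x)\quad\text{for all }u\in\R^d.
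\end{equation}
The agents combine their data using matrices $W(t)=[w_{ij}(t)]$ of the following kind.

\vspace{.05in}
\begin{assumption}\label{as:weights}
Each $W(t)$ is column stochastic.\footnote{That is, its entries are nonnegative and each column sums to one. Products of such matrices are again column stochastic.} For some $\beta\in(0,1/n]$, $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise.
\end{assumption}
\vspace{.05in}

This assumption is in force throughout. The condition $\beta\le1/n$ loses nothing, because $\beta$ can always be decreased. The standard weights, with which each agent splits its data equally among its outgoing arcs, allow $\beta=1/n$.

Agent $i$ keeps $x_i(t)\in\R^d$, with $x_i(0)$ arbitrary, and a positive scalar $y_i(t)$ given by
\begin{equation}\label{eq:y}
y_i(t+1)=\sum_{j=1}^n w_{ij}(t)y_j(t),\qquad y_i(0)=1.
\end{equation}
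Its estimate is $z_i(t)=x_i(t)/y_i(t)$, and $g_i(t)$ denotes a subgradient of $f_i$ at $z_i(t)$. With stepsize $\alpha(t)$, subgradient-push \cite{nedic2015} sets
$$x_i(t+1)=\sum_{j=1}^n w_{ij}(t)\big[x_j(t)-\alpha(t)g_j(t)\big],$$
whereas push-subgradient \cite{choi,linliu} sets
$$x_i(t+1)=\sum_{j=1}^n w_{ij}(t)x_j(t)-\alpha(t)g_i(t).$$

\section{Heterogeneous Subgradient}

The algorithm of \cite{linliu} mixes the two rules through arbitrary switching signals $\sigma_i(t)\in\{0,1\}$. It consists of \eqref{eq:y} and
\begin{align}
x_i(t+1)=\;&\sum_{j=1}^n w_{ij}(t)\big[x_j(t)-\alpha(t)\sigma_j(t)g_j(t)\big]\nonumber\\
&-\alpha(t)\big(1-\sigma_i(t)\big)g_i(t).\label{eq:x}
\end{align}
Its convergence theorem involves a stepsize condition and a connectivity condition.

\vspace{.05in}
\begin{assumption}\label{as:step}
The stepsizes are positive and non-increasing, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.
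\end{assumption}
\vspace{.05in}

Call $\{\mathbb G(t)\}$ uniformly strongly connected, with length $L$, if the union of any $L$ consecutive graphs is strongly connected.\footnote{The union contains every arc of each of the graphs. Strong connectivity means that every nonempty proper subset of $\V$ has an arc leaving it.}

Let $\bar z(t)=\frac1n\sum_i z_i(t)$. To treat the network and the individual agents together, let $v$ denote either the sequence $\bar z$ or the sequence $z_k$ for a fixed $k\in\V$. Put
\begin{gather*}
A_T=\sum_{t=0}^{T-1}\alpha(t),\qquad B_T=\sum_{t=0}^{T-1}\alpha^2(t),\\
\hat v_T=\frac1{A_T}\sum_{t=0}^{T-1}\alpha(t)v(t),
\end{gather*}
where empty sums are zero. The first result is Theorem~1 of \cite{linliu}.

\vspace{.05in}
\begin{theorem}\label{thm:main}
Let $\{\mathbb G(t)\}$ be uniformly strongly connected, and let $\|g_i(t)\|\le G$ for a constant $G$ and all $i,t$.
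\begin{itemize}
\item[1)] Under Assumption~\ref{as:step}, $f(\hat v_T)\to f(z^*)$ as $T\to\infty$.
\item[2)] If $\alpha(t)=1/\sqrt T$ for $0\le t<T$, then
$$f(\hat v_T)-f(z^*)\le O\big(1/\sqrt T\big).$$
\end{itemize}
\end{theorem}
\vspace{.05in}

The finite-time version uses the constants
\begin{gather*}
\eta=\beta^{nL},\quad \mu=(1-\eta)^{1/L},\quad X=\sum_{i=1}^n\|x_i(0)\|,\\
D_0=\frac1n\sum_{i=1}^n\big(\|\bar z(0)-z_i(0)\|+\|v(0)-z_i(0)\|\big),
\end{gather*}
and the familiar single-agent error bound
$$E_T=\frac{\|\bar z(0)-z^*\|^2+G^2B_T}{2A_T}.$$

\vspace{.05in}
\begin{theorem}\label{thm:bounds}
Let $\{\mathbb G(t)\}$ be uniformly strongly connected with length $L$. Suppose that, for all $i$ and $t$, $\|g_i(t)\|\le G$ and $f_i$ has a subgradient of norm at most $G$ at $v(t)$. Then, for all positive non-increasing stepsizes and all $T\ge1$,
\begin{equation}\label{eq:master}
f(\hat v_T)-f(z^*)\le E_T+\frac{3GX\alpha(0)}{\eta A_T}+\frac{3G^2B_{T-1}}{\eta^2A_T}.
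\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[1)] For such stepsizes, and so under Assumption~\ref{as:step},
\begin{align}
&f(\hat v_T)-f(z^*)\nonumber\\
&\le E_T+\frac{GD_0\alpha(0)}{A_T}+\frac{32GX}{\eta A_T}\sum_{t=0}^{T-2}\alpha(t)\mu^t\nonumber\\
&\quad+\frac{32nG^2\sum_{t=0}^{T-2}\alpha(t)\big(\alpha(0)\mu^{\frac t2}+\alpha(\lceil\frac t2\rceil)\big)}{\eta\mu(1-\mu)A_T}.\label{eq:varying}
\end{align}
\item[2)] If $\alpha(t)=1/\sqrt T$ for $0\le t<T$, then
\begin{align}
&f(\hat v_T)-f(z^*)\le\frac{\|\bar z(0)-z^*\|^2+G^2}{2\sqrt T}+\frac{GD_0}{T}\nonumber\\
&\qquad+\frac{32GX}{\eta(1-\mu)T}+\frac{32nG^2}{\eta\mu(1-\mu)\sqrt T}.\label{eq:fixed}
\end{align}
\end{itemize}
\end{theorem}
\vspace{.05in}

Taking $v=\bar z$ and $v=z_k$ in \eqref{eq:varying} and \eqref{eq:fixed} gives the four bounds of Theorem~2 in \cite{linliu}. Our statement makes two conventions of that paper explicit. First, its value $\eta=n^{-nL}$ is quoted from \cite{nedic2015}, which uses the standard weights, and is our case $\beta=1/n$. Second, its proof uses $G$ as a bound on subgradients at $v(t)$ as well as at $z_i(t)$, through its inequality~(2). Section~\ref{sec:examples} shows that the bounds are false if either convention is dropped. Theorem~\ref{thm:main} needs neither.

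\subsection{Analysis}

Throughout this subsection, the graph sequence is uniformly strongly connected with length $L$, the stepsizes are positive and non-increasing, and $\|g_i(t)\|\le G$.

Let $x(t)$ and $g(t)$ be the $n\times d$ matrices with rows $x_i^\top(t)$ and $g_i^\top(t)$, and let $y(t)$ be the vector with entries $y_i(t)$. Then $y(t+1)=W(t)y(t)$, and \eqref{eq:x} reads
\begin{equation}\label{eq:matrix}
x(t+1)=W(t)x(t)-\alpha(t)Q(t)g(t),
\end{equation}
where the $j$th column of $Q(t)$ is that of $W(t)$ if $\sigma_j(t)=1$, and that of the identity matrix otherwise. Thus $Q(t)$ is column stochastic, which is all we need to know about the switching. Summing over the agents shows that $\sum_i y_i(t)=n$ and that $\bar x(t)=\frac1n\sum_i x_i(t)$ satisfies
\begin{equation}\label{eq:mean}
\bar x(t+1)=\bar x(t)-\frac{\alpha(t)}n\sum_{i=1}^n g_i(t),\quad \bar x(0)=\bar z(0).
\end{equation}

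Write $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=I$, and set
$$m=(n-1)L,\qquad \delta=\beta^m.$$
By Bernoulli's inequality $\delta/\eta=\beta^{-L}\ge n^L\ge m$, so
\begin{equation}\label{eq:constants}
1/\delta\le m/\delta\le1/\eta.
\end{equation}
Connectivity enters only through the next lemma.

\vspace{.05in}
\begin{lemma}\label{lem:positive}
For all $s\ge0$, every entry of $\Phi(s+m,s)$ is at least $\delta$. For all $i$ and $t$, $y_i(t)\ge n\delta$.
\end{lemma}
\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:positive}:}
Fix $j$ and $s$. For $t\ge s$ let $\mathcal S(t)=\{i:[\Phi(t,s)]_{ij}\ge\beta^{t-s}\}$, so that $\mathcal S(s)=\{j\}$. Every arc of $\mathbb G(t)$ that starts in $\mathcal S(t)$ ends in $\mathcal S(t+1)$. Hence the set never shrinks, because of the self-arcs, and by connectivity it gains a vertex in every $L$ steps until it equals $\V$. Therefore $\mathcal S(s+m)=\V$.

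For $t\ge m$ this gives $y_i(t)\ge\delta\sum_j y_j(t-m)=n\delta$. For $t<m$ the self-arcs give $y_i(t)\ge\beta^t\ge\delta/\beta\ge n\delta$.
\hfill$\qed$

\vspace{.05in}

We measure disagreement by
$$r(t)=\max_{i\in\V}\|z_i(t)-\bar x(t)\|,\qquad R_T=\sum_{t=0}^{T-1}\alpha(t)r(t).$$
Note that $r(0)\le X$, since $x_i(0)-\bar x(0)$ is a linear combination of the $x_j(0)$ with coefficients in $[-1,1]$.

\vspace{.05in}
\begin{lemma}\label{lem:window}
For all $T\ge1$ and $t\ge0$,
$$R_T\le\frac{X\alpha(0)}{\eta}+\frac{GB_{T-1}}{\eta^2},\qquad r(t)\le X+\frac{G\alpha(0)}{\eta^2}.$$
\end{lemma}
\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:window}:}
Consider $e(t)=x(t)-y(t)\bar x^\top(t)$. Its rows, transposed, are $e_i(t)=y_i(t)(z_i(t)-\bar x(t))$, and they sum to zero. Fix $s\le t$ and let $P=[p_{ij}]=\Phi(t,s)$. Iterating \eqref{eq:matrix} and \eqref{eq:mean} from $s$ to $t$, and using $y(t)=Py(s)$, we get
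\begin{gather*}
e(t)=Pe(s)-\sum_{\tau=s}^{t-1}\alpha(\tau)H(\tau)g(\tau),\\
H(\tau)=\Phi(t,\tau+1)Q(\tau)-\tfrac1n y(t)\1^\top,
\end{gather*}
where $\1$ is the all-ones vector. As a difference of two column stochastic matrices, $H(\tau)$ has entries in $[-1,1]$. Each row of $H(\tau)g(\tau)$ therefore has norm at most $nG$.

Let $c\ge0$ be a lower bound on the entries of $P$. Since $\sum_j e_j(s)=0$ and $y_i(t)\le n$,
\begin{align*}
\Big\|\sum_j p_{ij}e_j(s)\Big\|&=\Big\|\sum_j(p_{ij}-c)e_j(s)\Big\|\\
&\le\sum_j(p_{ij}-c)y_j(s)r(s)\\
&=\big(y_i(t)-cn\big)r(s)\\
&\le(1-c)y_i(t)r(s).
\end{align*}
Adding the two contributions to $\|e_i(t)\|$ and dividing by $y_i(t)\ge n\delta$ yields
\begin{equation}\label{eq:window}
r(t)\le(1-c)r(s)+\frac G\delta\sum_{\tau=s}^{t-1}\alpha(\tau).
\end{equation}
Take $(s,c)=(0,0)$ if $t<m$. If $t\ge m$, take $(s,c)=(t-m,\delta)$, as Lemma~\ref{lem:positive} permits.

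Multiply \eqref{eq:window} by $\alpha(t)$, which is at most $\alpha(s)$ and at most each $\alpha(\tau)$, and sum over $0\le t<T$. Only indices $\tau\le T-2$ occur, each for at most $m$ values of $t$. Hence
$$R_T\le m\alpha(0)X+(1-\delta)R_T+\frac{mG}{\delta}B_{T-1}.$$
Solving for $R_T$ and using \eqref{eq:constants} gives the first claim. The last term of \eqref{eq:window} is at most $mG\alpha(0)/\delta$, so induction on $t$ gives $r(t)\le X+mG\alpha(0)/\delta^2$, which implies the second.
\hfill$\qed$

\vspace{.05in}

The remaining ingredient is the subgradient estimate for \eqref{eq:mean}. Define
$$\psi(t)=\frac1n\sum_{i=1}^n\Big[f_i(z_i(t))-f_i(z^*)-G\|\bar x(t)-z_i(t)\|\Big].$$

\vspace{.05in}
\begin{lemma}\label{lem:descent}
For all $T\ge1$,
$$\|\bar x(T)-z^*\|^2+2\sum_{t=0}^{T-1}\alpha(t)\psi(t)\le\|\bar z(0)-z^*\|^2+G^2B_T.$$
\end{lemma}
\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:descent}:}
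Write $\bar x(t)-z^*$ as the sum of $z_i(t)-z^*$ and $\bar x(t)-z_i(t)$. Applying \eqref{eq:sub} to the first part and the Cauchy--Schwarz inequality to the second gives $\frac1n\sum_i g_i^\top(t)(\bar x(t)-z^*)\ge\psi(t)$. By \eqref{eq:mean},
$$\|\bar x(t+1)-z^*\|^2\le\|\bar x(t)-z^*\|^2-2\alpha(t)\psi(t)+G^2\alpha^2(t).$$
Now sum over $0\le t<T$.
\hfill$\qed$

\vspace{.05in}

Both theorems follow from Lemmas~\ref{lem:window} and~\ref{lem:descent}.

\vspace{.05in}

{\bf Proof of Theorem~\ref{thm:bounds}:}
By \eqref{eq:sub} at the point $v(t)$, we have $f_i(z_i(t))\ge f_i(v(t))-G\|v(t)-z_i(t)\|$. Thus $\psi(t)\ge f(v(t))-f(z^*)-GD(t)$, where
$$D(t)=\frac1n\sum_{i=1}^n\big(\|\bar x(t)-z_i(t)\|+\|v(t)-z_i(t)\|\big).$$
Lemma~\ref{lem:descent} and the convexity of $f$ give
\begin{equation}\label{eq:basic}
f(\hat v_T)-f(z^*)\le E_T+\frac G{A_T}\sum_{t=0}^{T-1}\alpha(t)D(t).
\end{equation}
All $z_i(t)$, and hence $v(t)$, lie within distance $r(t)$ of $\bar x(t)$. So $D(t)\le3r(t)$, and Lemma~\ref{lem:window} turns \eqref{eq:basic} into \eqref{eq:master}.

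It remains to compare constants. We have $1-\eta\le\mu<1$, and so $1/\eta\le1/(\mu(1-\mu))$. For $T\ge2$, \eqref{eq:master} then implies \eqref{eq:varying} term by term, because
$$\alpha(0)\le\sum_{t=0}^{T-2}\alpha(t)\mu^t,\qquad B_{T-1}\le\sum_{t=0}^{T-2}\alpha(t)\alpha(\lceil t/2\rceil).$$
For $T=1$, \eqref{eq:varying} is \eqref{eq:basic}, since $D(0)=D_0$. Finally, if $\alpha(t)=1/\sqrt T$, then $A_T=\sqrt T$ and $B_{T-1}\le B_T=1$, so \eqref{eq:master} implies \eqref{eq:fixed} term by term.
\hfill$\qed$

\vspace{.05in}

For Lipschitz $f_i$, Theorem~\ref{thm:main} is immediate from \eqref{eq:master}. To prove it with a bound on the $g_i(t)$ alone, we use two textbook facts about finite convex functions on $\R^d$. The subdifferential of a sum is the sum of the subdifferentials, and subgradients are uniformly bounded on any bounded set \cite[Theorems 23.8 and 24.7]{rockafellar}.

\vspace{.05in}

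{\bf Proof of Theorem~\ref{thm:main}:}
Since $z^*$ minimizes $f$, there are subgradients $g_i^*$ of $f_i$ at $z^*$ with $\sum_i g_i^*=0$. Enlarge $G$ so that it bounds their norms. By \eqref{eq:sub},
$$\sum_i\big[f_i(z_i(t))-f_i(z^*)\big]\ge\sum_i(g_i^*)^\top\big(z_i(t)-\bar x(t)\big),$$
so $\psi(t)\ge-2Gr(t)$. For $1\le t\le T$, Lemma~\ref{lem:descent} then gives
$$\|\bar x(t)-z^*\|^2\le\|\bar z(0)-z^*\|^2+G^2B_T+4GR_T.$$
Under either stepsize rule, $\alpha(0)$ and $B_T$ are bounded independently of $T$. By Lemma~\ref{lem:window}, so are $R_T$ and $r(t)$. Hence all $v(t)$ with $t<T$ lie in a ball that does not depend on $T$.

Enlarge $G$ again so that it bounds the subgradients of every $f_i$ on this ball. Now \eqref{eq:master} applies and gives $0\le f(\hat v_T)-f(z^*)\le C/A_T$, with $C$ independent of $T$. In case~1), $A_T\to\infty$, and in case~2), $A_T=\sqrt T$.
\hfill$\qed$

\subsection{Two Examples}\label{sec:examples}

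This subsection, which the proofs do not use, justifies the two conventions stated after Theorem~\ref{thm:bounds}. In both examples $n=2$, $d=L=1$, $\sigma_i(t)=0$, $\alpha(t)=1/\sqrt T$, $v=z_1$, and
$$W(t)=\begin{bmatrix}1-\beta&\beta\\ \beta&1-\beta\end{bmatrix},$$
so that $y_i(t)=1$ and $z_i(t)=x_i(t)$.

First, $\eta$ must depend on the weights. Let $f_1(z)=-z$, $f_2(z)=2|z|$, and $x_1(0)=x_2(0)=0$. Then $z^*=0$, and $G=2$ bounds all subgradients. We have $|x_i(t)|\le2t/\sqrt T$ and
$$x_1(t+1)=x_1(t)+\beta\big(x_2(t)-x_1(t)\big)+1/\sqrt T.$$
As $\beta\to0$ with $T$ fixed, $x_1(t)\to t/\sqrt T$, so the left side of \eqref{eq:fixed} tends to $(T-1)/(4\sqrt T)$. With $\eta=n^{-nL}=1/4$ and $\mu=3/4$, the right side would be an absolute constant times $1/\sqrt T$. The inequality would fail for large $T$ and small $\beta$.

Second, the explicit bounds require $G$ to control more than the $g_i(t)$. Let $\beta=1/2$, $f_1(z)=M\max\{z,0\}$, and $f_2(z)=M\max\{-z,0\}$ with $M>0$, and start from $x_1(0)=-1$ and $x_2(0)=1$. Choosing $g_i(t)=0$ for all $t$ is admissible and gives $x_i(t)=0$ for $t\ge1$. The left side of \eqref{eq:fixed} equals $M/(2T)$, while the right side with $G=1$ does not depend on $M$.

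\section{Conclusion}

The convergence theorem of \cite{linliu} and its finite-time bounds have been derived from a reachability argument, the window inequality \eqref{eq:window}, and the usual subgradient estimate. The switching enters only through the column stochasticity of $Q(t)$. The same proof therefore applies when each agent divides its subgradient step among the agents in any proportions, for example when $\sigma_i(t)\in[0,1]$. One direction for future work is to carry the window argument over to push-sum methods with delays or lost messages.

\end{document}
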